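\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CvM}{\mathrm{CvM}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Testing marginal homogeneity in Hilbert spaces:\\ a short proof of the bootstrap asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ditzhaus and Gaigall proposed a Cram\'er-von-Mises type bootstrap test of marginal homogeneity for independent and identically distributed pairs in a separable Hilbert space. We give a short proof of its asymptotic properties. One variance computation reduces the limit theorems for the test statistic and for its bootstrap version to the central limit theorem in finite dimensions. The original density assumption is not needed. If the distribution of the projections has full support on the unit sphere, as in the original proposal, the test is consistent against every fixed alternative, and it is asymptotically exact under the null hypothesis unless the two components of a pair are almost surely equal. We also remove an erroneous additive constant from the limit law stated in the arXiv version of their paper.
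\end{abstract}

\section{Introduction}

Curves and high-dimensional vectors can both be regarded as elements of a Hilbert space, and their distributions can be compared through one-dimensional projections. For goodness-of-fit problems, \cite{cue} used a random projection, while \cite{dg18} integrated over projections. For paired real-valued data, \cite{gai} studied a Cram\'er-von-Mises test of marginal homogeneity. \cite{dg} combined the last two approaches. Their main result is that, under a density assumption, the resulting bootstrap test is asymptotically exact and consistent. More recently, \cite{gw} outlined extensions of the projection approach to incomplete data, and \cite{ye} treated marginal homogeneity with a different statistic, based on the maximum mean discrepancy.

\medskip
The only proof known to us of the result of \cite{dg} is the original one. It writes the statistic as a $V$-statistic of degree three and lowers the degree by a theorem of \cite{ag}. It then establishes continuity of the new kernel in order to apply Mercer's theorem for noncompact sets. The bootstrap requires a second argument, consisting of an almost sure representation and a case analysis of a sixfold sum. Non-degeneracy of the limit and consistency rest on \cite{gai} and \cite{dg18}, respectively.

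\medskip
In this paper, we keep the statistic in the form of a squared norm and truncate an orthogonal expansion. The truncation is classical, see Section 5.5.2 of \cite{serf}, and it is also one step of the original proof. Closest to our approach are \cite{dsw} and \cite{fr}, who obtain limit laws and bootstrap results by regarding quadratic statistics as squared norms in a fixed Hilbert space. The difficulty here is that the norm itself depends on the data, since the statistic is integrated against an empirical measure. Our observation is that this measure need not be replaced by its limit before truncating. Conditioning on a single observation, a familiar leave-one-out device, bounds the truncation error directly in the random norm, see \eqref{eq:key}. The bound holds for every sampling distribution. Hence, treating the bootstrap as a triangular array in the usual way, compare \cite{bf}, we obtain both limit theorems at once. Non-degeneracy and consistency follow from one lemma, a variant of the argument of \cite{cw}. No continuity of kernels, distributional limit theorem for $U$-statistics or functional central limit theorem is used, and no result is taken from the work of Ditzhaus and Gaigall.

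\medskip
Section \ref{sec:model} recalls the test and states the results, including a correction of the limit law. Section \ref{sec:stock} explains what the weaker assumptions mean for stock market returns. The proofs are given in the Appendix. References to statements and proofs in \cite{dg} are to the arXiv version; we have not compared them with the journal text.

\section{Testing marginal homogeneity in Hilbert spaces}\label{sec:model}

Let $H$ be a real separable Hilbert space with orthonormal basis $(e_i)_{i\in I}$, where $I=\N$ or $I=\{1,\dots,d\}$. We observe the first $n$ members of a sequence $X_j=(X_{j,1},X_{j,2})$, $j\in\N$, of independent random variables in $H^2$ with common distribution $Q$. The testing problem is
\[
\mathcal H: P^{X_{1,1}}=P^{X_{1,2}}\quad\text{versus}\quad\mathcal K: P^{X_{1,1}}\ne P^{X_{1,2}}.
\]
For $(x,y)\in H\times\R$ and $i=1,2$, put
\[
F_i(x,y)=P(\langle x,X_{1,i}\rangle\le y),\qquad
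F_{n,i}(x,y)=\frac1n\sum_{j=1}^n\I_{\langle x,X_{j,i}\rangle\le y}.
\]
Write $\Delta=F_1-F_2$ and $\bar F=(F_1+F_2)/2$, and define $\Delta_n$ and $\bar F_n$ likewise from $F_{n,1}$ and $F_{n,2}$. The statistic of \cite{dg} is
\[
\CvM_n=n\iint\Delta_n(x,y)^2\,\bar F_n(x,\dd y)\,\mathcal P(\dd x),
\]
where $\mathcal P$ is a probability measure on the unit sphere of $H$. Throughout, we assume that
\begin{equation}\label{eq:supp}
\mathcal P(O)>0\quad\text{for every nonempty, relatively open subset $O$ of the sphere.}
\end{equation}
The original proposal draws $k\in I$, then $k$ indices from $I$ without replacement, both times from distributions charging every point of $I$, and finally a uniformly distributed unit vector in the span of the selected basis elements. It satisfies \eqref{eq:supp}. Indeed, $O$ meets the unit sphere of $\operatorname{span}(e_1,\dots,e_k)$ in a nonempty, relatively open set for some $k$, and this span is selected with positive probability.

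\cite{dg} assume that each pair $(\langle X_{1,1},e_i\rangle,\langle X_{1,2},e_i\rangle)$ has a Lebesgue density whose positivity set is open and convex. We need only the following consequence, and only where it is mentioned:
\begin{equation}\label{eq:nd}
P(X_{1,1}\ne X_{1,2})>0.
\end{equation}

\subsection{Asymptotic theory of the test statistic and the bootstrap}

The distribution $Q$ is fixed and $n\to\infty$. Let $\tau_1,\tau_2,\dots$ be independent standard normal random variables.

\begin{theorem}\label{th:null}
Under $\mathcal H$, there are numbers $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\sum_i\lambda_i\le1$ such that
\[
\CvM_n\overset{d}{\to}Z=\sum_{i=1}^\infty\lambda_i\tau_i^2.
\]
If \eqref{eq:nd} holds, then $\lambda_1>0$, and the distribution function of $Z$ is continuous on $\R$ and strictly increasing on $[0,\infty)$.
\end{theorem}

Theorem 1 of \cite{dg} states the limit as $\sum_i\lambda_i(1+\tau_i^2)$ with some $\lambda_i>0$. This formula cannot hold for any such weights. The variable is bounded away from zero, which contradicts the strict monotonicity asserted there and proved here. The extra term arises in their proof when the mean $\sum_i\lambda_i$ is added to the limit of an uncentered $V$-statistic, which already contains it. Their conclusions about the test remain true, as the next two theorems show.

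\begin{theorem}\label{th:alt}
Under $\mathcal K$,
\[
\frac1n\CvM_n\overset{p}{\to}\iint\Delta(x,y)^2\,\bar F(x,\dd y)\,\mathcal P(\dd x)>0.
\]
In particular, $\CvM_n\overset{p}{\to}\infty$.
\end{theorem}

Critical values are obtained by the bootstrap of \cite{efron}. Draw $n$ pairs with replacement from $X_1,\dots,X_n$, compute $\Delta_n^*$ and $\bar F_n^*$ from them, and set
\[
\CvM_n^*=n\iint[\Delta_n^*(x,y)-\Delta_n(x,y)]^2\,\bar F_n^*(x,\dd y)\,\mathcal P(\dd x).
\]
For $\alpha\in(0,1)$, let $c^*_{n,1-\alpha}$ be any measurable choice of a conditional $(1-\alpha)$-quantile of $\CvM_n^*$ given the data. The test is $\varphi_n^*=\I_{\CvM_n>c^*_{n,1-\alpha}}$. The following result contains the main theorem, Theorem 3, of \cite{dg}.

\begin{theorem}\label{th:boot}
Under $\mathcal H$ and \eqref{eq:nd}, $\E[\varphi_n^*]\to\alpha$. Under $\mathcal K$, $\E[\varphi_n^*]\to1$.
\end{theorem}

Condition \eqref{eq:nd} is necessary for exactness. If it fails, then $\CvM_n=\CvM_n^*=0$ and $\varphi_n^*=0$ almost surely.

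\section{Applications to stock market returns}\label{sec:stock}

The test is unchanged, so we refer to \cite{dg} for simulations and a data example. In their application, two log-price processes $L_1,L_2$ are cut into periods of length $T$. This gives the observations
\[
X_{j,i}(s)=L_i((j-1)T+s)-L_i((j-1)T),\qquad s\in[0,T],
\]
in $H=L^2[0,T]$. If $(L_1,L_2)$ is a bivariate L\'evy process, the pairs $X_j$ are independent and identically distributed. Theorem \ref{th:boot} therefore applies whenever the two return curves are not almost surely equal. This includes compound Poisson processes with drift. For these the density assumption fails, because a period without jumps has positive probability and so $Q$ has an atom.

\appendix
\section{Proofs}

For $z=(z_1,z_2)\in H^2$ and $t=(x,y)\in H\times\R$, let
\[
\xi(z,t)=\I_{\langle x,z_1\rangle\le y}-\I_{\langle x,z_2\rangle\le y},\qquad
\eta(z,t)=\xi(z,t)-\Delta(t).
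\]
Let $M_z$ be the distribution of $(x,\langle x,z_i\rangle)$ when $x$ is drawn from $\mathcal P$ and, independently, $i$ is uniform on $\{1,2\}$. For a distribution $R$ on $H^2$, put $\mu_R=\int M_z\,R(\dd z)$. If $Q_n$ denotes the empirical distribution of $X_1,\dots,X_n$ and $\mu=\mu_Q$, then
\[
\mu(\dd t)=\bar F(x,\dd y)\,\mathcal P(\dd x),\qquad
\mu_{Q_n}(\dd t)=\bar F_n(x,\dd y)\,\mathcal P(\dd x).
\]

Let $C$ be the integral operator on the separable space $L^2(\mu)$ with the bounded kernel $\E[\eta(X_1,s)\eta(X_1,t)]$. It is a Hilbert--Schmidt operator, and
\begin{equation}\label{eq:C}
\langle Cf,g\rangle_\mu=\E\big[\langle\eta(X_1,\cdot),f\rangle_\mu\,\langle\eta(X_1,\cdot),g\rangle_\mu\big].
\end{equation}
By the spectral theorem, $C$ has an orthonormal basis of eigenfunctions with non-negative eigenvalues. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues and $\psi_1,\psi_2,\dots$ the corresponding eigenfunctions. If the list is finite, continue it with $\lambda_i=0$ and $\psi_i=0$. Parseval's identity and \eqref{eq:C} give
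\begin{equation}\label{eq:trace}
\sum_{i=1}^\infty\lambda_i=\iint\eta^2\,\dd Q\,\dd\mu=\int\Var\xi(X_1,t)\,\mu(\dd t)\le1.
\end{equation}
Since $\psi_i=C\psi_i/\lambda_i$ for $\lambda_i>0$, each $\psi_i$ has a bounded measurable version defined everywhere. We fix such versions.

Following \cite{dg}, we first study the centered statistic
\[
S_n=n\int(\Delta_n-\Delta)^2\,\dd\mu_{Q_n}.
\]

\begin{theorem}\label{th:gen}
Let $Q$ be arbitrary and $Z=\sum_i\lambda_i\tau_i^2$.
\begin{enumerate}
\item[(a)] We have $S_n\overset{d}{\to}Z$. For almost every data sequence, $\CvM_n^*\overset{d}{\to}Z$ conditionally on the data.
\item[(b)] If \eqref{eq:nd} holds and $X_1$ is not almost surely constant, then $\lambda_1>0$, and the distribution function of $Z$ is continuous on $\R$ and strictly increasing on $[0,\infty)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of (a)}
Let $Y_1,\dots,Y_n$ be independent with common distribution $R_n$ on $H^2$. For a bounded measurable function $g(z,t)$, put $\bar g(z,t)=g(z,t)-\int g(\cdot,t)\,\dd R_n$ and define the random seminorm $N_n$ by
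\[
N_n(g)^2=\frac1n\sum_{k=1}^n\int\Big[\frac1{\sqrt n}\sum_{j=1}^n\bar g(Y_j,t)\Big]^2M_{Y_k}(\dd t).
\]
Then $N_n(\eta)^2=N_n(\xi)^2$ has the distribution of $S_n$ if $R_n=Q$. It has the conditional distribution of $\CvM_n^*$ if the data are fixed and $R_n=Q_n$. We treat both cases together.

\smallskip
\textsc{Step 1} (the variance bound). The $n$ terms in the sum over $k$ have equal expectations, so we consider $k=1$. Given $Y_1$, the measure $M_{Y_1}$ is fixed, and the variables $\bar g(Y_j,t)$, $j\ge2$, are independent and centered. Hence
\begin{align}
\E[N_n(g)^2]&=\frac1n\,\E\int\bar g(Y_1,t)^2M_{Y_1}(\dd t)+\frac{n-1}n\iint\bar g^2\,\dd R_n\,\dd\mu_{R_n}\nonumber\\
&\le\frac4n\sup g^2+\iint g^2\,\dd R_n\,\dd\mu_{R_n}.\label{eq:key}
\end{align}

\smallskip
\textsc{Step 2} (truncation). Define the bounded functions
\[
a_i(z)=\langle\eta(z,\cdot),\psi_i\rangle_\mu,\qquad
\eta_m(z,t)=\sum_{i\le m}a_i(z)\psi_i(t).
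\]
We claim that, for all $i,l,m$,
\begin{equation}\label{eq:lln}
\begin{gathered}
\int a_i\,\dd R_n\to0,\qquad
\int a_ia_l\,\dd R_n\to\lambda_i\I_{i=l},\qquad
\int\psi_i\psi_l\,\dd\mu_{R_n}\to\I_{i=l,\,\lambda_i>0},\\
\iint(\eta-\eta_m)^2\,\dd R_n\,\dd\mu_{R_n}\to\sum_{i>m}\lambda_i.
\end{gathered}
\end{equation}
For $R_n=Q$ these are equalities, by $\E[\eta(X_1,t)]=0$, \eqref{eq:C}, orthonormality and \eqref{eq:trace}. For $R_n=Q_n$, each of the countably many left-hand sides has the form $V_n=n^{-2}\sum_{j,k}w(X_j,X_k)$ with $w$ bounded, and the asserted limit is $\E[w(X_1,X_2)]$. The classical proof of the strong law gives almost sure convergence. Namely, the bias and variance of $V_n$ are $O(1/n)$, since terms with disjoint indices are independent. Chebyshev's inequality and the Borel--Cantelli lemma yield convergence along the squares, and $|V_n-V_{q^2}|=O(1/q)$ for $q^2\le n<(q+1)^2$. In the bootstrap case, we now fix a data sequence satisfying \eqref{eq:lln}.

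\smallskip
\textsc{Step 3} (the limit). For fixed $m$, we have $N_n(\eta_m)^2=\sum_{i,l\le m}A_{n,i}A_{n,l}G_{n,il}$, where
\[
A_{n,i}=\frac1{\sqrt n}\sum_{j=1}^n\Big[a_i(Y_j)-\int a_i\,\dd R_n\Big],\qquad
G_{n,il}=\frac1n\sum_{k=1}^n\int\psi_i\psi_l\,\dd M_{Y_k}.
\]
Both sums have bounded independent terms. By \eqref{eq:lln} and the multivariate Lindeberg theorem, $(A_{n,i})_{i\le m}\overset{d}{\to}(\sqrt{\lambda_i}\,\tau_i)_{i\le m}$. By \eqref{eq:lln} and Chebyshev's inequality, $G_{n,il}\overset{p}{\to}\I_{i=l,\,\lambda_i>0}$. Slutsky's lemma gives
\[
N_n(\eta_m)\overset{d}{\to}\Big(\sum_{i\le m}\lambda_i\tau_i^2\Big)^{1/2},
\]
and the right-hand side increases to $\sqrt Z$ as $m\to\infty$. Here $Z$ is almost surely finite by \eqref{eq:trace}. The triangle inequality, \eqref{eq:key} and \eqref{eq:lln} yield
\[
\limsup_{n\to\infty}\E\big[(N_n(\eta)-N_n(\eta_m))^2\big]
\le\limsup_{n\to\infty}\E\big[N_n(\eta-\eta_m)^2\big]\le\sum_{i>m}\lambda_i,
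\]
which tends to zero as $m\to\infty$. We conclude by the standard approximation theorem \citep[Theorem 3.2]{bil}: if $U_{m,n}\overset{d}{\to}U_m$ for each $m$, $U_m\overset{d}{\to}U$, and $\lim_m\limsup_nP(|U_{m,n}-U_n'|\ge\varepsilon)=0$ for all $\varepsilon>0$, then $U_n'\overset{d}{\to}U$. Thus $N_n(\eta)\overset{d}{\to}\sqrt Z$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of (b)}
For a Borel set $B\subset H$, put $J_B=\I_{X_{1,1}\in B}-\I_{X_{1,2}\in B}$. Suppose that $\lambda_1=0$, and let $W=J_B-\E[J_B]$. By \eqref{eq:trace},
\[
\E[W\xi(X_1,t)]=\E[W\eta(X_1,t)]=0\quad\text{for $\mu$-almost all }t.
\]
Lemma \ref{lem} below gives $\Var J_B=\E[WJ_B]=0$. Letting $B$ run through a countable algebra that generates the Borel sets, we obtain
\[
\delta_{X_{1,1}}-\delta_{X_{1,2}}=P^{X_{1,1}}-P^{X_{1,2}}\quad\text{almost surely}.
\]
If the right-hand side is zero, then \eqref{eq:nd} fails. Otherwise it determines both points, so $X_1$ is almost surely constant. Both cases are excluded, and hence $\lambda_1>0$.

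Write $Z=\lambda_1\tau_1^2+Z'$. The summands are independent and the first has a density, so $Z$ has no atoms. Given $\varepsilon>0$, choose $m$ with $\sum_{i>m}\lambda_i<\varepsilon/2$. Each of the independent variables $\sum_{2\le i\le m}\lambda_i\tau_i^2$ and $\sum_{i>m}\lambda_i\tau_i^2$ is less than $\varepsilon/2$ with positive probability, the latter by Markov's inequality. Therefore, for every $b\ge0$,
\[
P(b<Z<b+2\varepsilon)\ge P(b<\lambda_1\tau_1^2<b+\varepsilon)\,P(Z'<\varepsilon)>0.
\]
This proves strict monotonicity. \hfill$\square$

\begin{lemma}\label{lem}
Let $W$ be a bounded real random variable with $\E[W\xi(X_1,t)]=0$ for $\mu$-almost all $t$. Then $\E[WJ_B]=0$ for every Borel set $B\subset H$.
\end{lemma}

\noindent\textbf{Proof}
Consider the finite signed measure $\rho(B)=\E[WJ_B]$ and its image $\rho_x$ under $\langle x,\cdot\rangle$. The measure $\rho_x$ is absolutely continuous with respect to $\bar F(x,\dd y)$, and its distribution function is $D_x(y)=\E[W\xi(X_1,(x,y))]$. So, for $\mathcal P$-almost all $x$, the function $D_x$ vanishes $|\rho_x|$-almost everywhere. Fix such an $x$. Splitting $(-\infty,y]^2$ along its diagonal and applying Fubini's theorem to $\rho_x\otimes\rho_x$, we get
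\[
D_x(y)^2=2\int_{(-\infty,y]}D_x\,\dd\rho_x-\sum_{u\le y}\rho_x(\{u\})^2\le0,\qquad y\in\R.
\]
Thus $\rho_x=0$. Consequently, the Fourier transform $\hat\rho(v)=\int e^{\mathrm i\langle v,u\rangle}\rho(\dd u)$ vanishes on the line $\R x$ for $\mathcal P$-almost all $x$. By \eqref{eq:supp}, the union of these lines is dense in $H$. Since $\hat\rho$ is continuous, it vanishes everywhere. A finite signed Borel measure on a separable Hilbert space is determined by its Fourier transform, so $\rho=0$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:null}}
Under $\mathcal H$, we have $\Delta=0$ and $\CvM_n=S_n$. Moreover, a constant pair satisfying $\mathcal H$ has equal components, so \eqref{eq:nd} implies that $X_1$ is not almost surely constant. Theorem \ref{th:gen} and \eqref{eq:trace} give the result. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:alt}}
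By the triangle inequality in $L^2(\mu_{Q_n})$ and Theorem \ref{th:gen}(a),
\[
\Big|\sqrt{\CvM_n/n}-\Big(\int\Delta^2\,\dd\mu_{Q_n}\Big)^{1/2}\Big|\le\sqrt{S_n/n}\overset{p}{\to}0.
\]
By the law of large numbers, $\int\Delta^2\,\dd\mu_{Q_n}=n^{-1}\sum_j\int\Delta^2\,\dd M_{X_j}$ converges almost surely to $\int\Delta^2\,\dd\mu$. If this limit were zero, Lemma \ref{lem} with $W=1$ would imply $\mathcal H$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:boot}}
Assume $\mathcal H$ and \eqref{eq:nd}. By Theorem \ref{th:null}, $Z$ has no atoms and has a unique $(1-\alpha)$-quantile $c_{1-\alpha}$. Theorem \ref{th:gen}(a) therefore implies $c^*_{n,1-\alpha}\to c_{1-\alpha}$ almost surely. By Slutsky's lemma, $\E[\varphi_n^*]\to P(Z>c_{1-\alpha})=\alpha$.

For arbitrary data, \eqref{eq:key} with $g=\xi$ and $R_n=Q_n$ bounds the conditional expectation of $\CvM_n^*$ by $4/n+1\le5$. Markov's inequality gives $c^*_{n,1-\alpha}\le5/\alpha$. Under $\mathcal K$, Theorem \ref{th:alt} now yields $\E[\varphi_n^*]\ge P(\CvM_n>5/\alpha)\to1$. \hfill$\square$

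\end{document}
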